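# Almost Sure Sobolev Regularity of the Principal Eigenfunctions of the Koopman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Native-space error estimates for kernel approximations of Koopman eigenfunctions require the eigenfunction to lie in a Sobolev space. It has been asserted that a principal eigenfunction has one more Sobolev derivative than the vector field. In the worst case it has no more. We ask how much it gains when the vector field is drawn from a Gaussian process of Matérn type with smoothness $m>1$, in dimension $d\ge2$. At a sink, under the usual spectral condition for uniqueness, the gain is half a derivative: almost surely the eigenfunction lies in $H^s_{\rm loc}$ on the basin if and only if $s<m+\frac12$. No nonconstant eigenfunction lies in $H^{m+1/2}$ on any ball. At a planar saddle we determine the almost sure Sobolev threshold as an explicit function of $m$ and the two eigenvalues. These results decide for which Sobolev kernels minimum-norm collocation stays bounded.

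## 1 Introduction

The principal eigenfunctions of the Koopman operator are coordinates in which a nonlinear system becomes linear near an equilibrium [1]. Lee, Hamzi, Hou, Owhadi, Santin and Vaidya [2] compute them by subtracting the linear part, as in [3], and solving a transport equation for the remainder in a reproducing kernel Hilbert space (RKHS). Their error analysis uses the statement that a $C^m$ vector field produces a remainder in $H^{m+1}=W_2^{m+1}$ [2, Theorem 5]. The statement reappears in [4, Theorem 2]. Its proof appeals to elliptic regularity, which does not apply to a transport operator, and Section 5.1 gives a $C^m$ sink whose eigenfunction lies in no $H^s$ with $s>m$.

In that example the roughness of the field is aligned with its trajectories, which is a special situation. The method of [2] is presented as the conditioning of a Gaussian process, and Gaussian processes are also a standard model for an unknown vector field [5]. We therefore ask: *how much of the missing derivative is present for a typical vector field?*

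Let the field be a smooth function plus a Gaussian field of Matérn type, with samples in $C^r$ for every $r<m$. We prove that the following statements hold with probability one.

- At every sink, the principal eigenfunctions with spectral ratio below $m$ lie in $H^s_{\rm loc}$ on the whole basin for all $s<m+\frac12$ (Theorem 2).
- No nonconstant eigenfunction, principal or not, lies in $H^{m+1/2}$ on any ball (Theorem 3).
- At every planar saddle with eigenvalues $\lambda,\lambda'$, the supremum of the Sobolev exponents of principal eigenfunctions for $\lambda$ is (Theorem 4)
$$
s_*=\tfrac12+\max\{\theta(m-1),\;m-\theta(m-1)\},\qquad \theta=\frac{|\lambda|}{|\lambda|+|\lambda'|}. \tag{1}
$$

The existing regularity theory is deterministic. At sinks, Kvalheim and Revzen [6] obtain principal eigenfunctions as smooth as the field in the Hölder scale. At saddles, an eigenvalue-dependent loss of derivatives in the linearization is classical; see Stowe [7] and Zhang, Zhang and Jarczyk [8]. Sharpness there is a worst-case statement, whereas our obstructions occur for almost every field.

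The closest probabilistic work is by Colombo, Hess-Childs and Rowan [9]. For random fields that are rougher than Lipschitz, they show that cancellation along trajectories lowers the Hölder threshold for uniqueness of the flow from $1$ to $\frac12$. Proposition 1 below is a higher-order form of that mechanism, and we claim no priority for the idea. It does not settle our question, because the cancellation degenerates at an equilibrium and a principal eigenfunction depends on arbitrarily long stays near one. To our knowledge, Theorems 2–4 are new.

Section 2 recalls principal eigenfunctions. Section 3 introduces the random fields and estimates their flows. Section 4 contains the main theorems and their consequence for collocation, and Section 5 gives examples.

## 2 Preliminaries on the Koopman Operator

### 2.1 Principal Eigenfunctions

Let $S_t$ be the flow of $\dot x=f(x)$ in $\mathbb R^d$. An *eigenfunction* on an open set is a complex-valued $C^1$ solution of $f\cdot\nabla\phi=\lambda\phi$. Equivalently, $\phi(S_tx)=e^{\lambda t}\phi(x)$ as long as the trajectory stays in the set.

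Let $x_e$ be an equilibrium, $E=Df(x_e)$ and $G(x)=f(x)-E(x-x_e)$. An eigenfunction is *principal* if $\phi(x)=w^\top(x-x_e)+h(x)$, where $w\ne0$, $w^\top E=\lambda w^\top$, and
$$
f\cdot\nabla h-\lambda h=-w^\top G,\qquad h(x_e)=0,\quad \nabla h(x_e)=0. \tag{2}
$$
At a sink with eigenvalues $\lambda_1,\dots,\lambda_d$, put $a_1=\min_i|\operatorname{Re}\lambda_i|$. The *spectral ratio* of $\lambda$ is $\nu=|\operatorname{Re}\lambda|/a_1\ge1$.

**Theorem 1** ([6, Theorem 1 and Remark 3]). *Let $x_e$ be a hyperbolic sink of $f\in C^r_{\rm loc}$, where $r>\nu$ is not an integer. Suppose that $\lambda\ne\sum_i\alpha_i\lambda_i$ for all $\alpha\in\mathbb N_0^d$ with $|\alpha|\ge2$. Then each left eigenvector $w$ for $\lambda$ determines a unique $C^r$ principal eigenfunction near $x_e$. It extends along trajectories to a $C^r_{\rm loc}$ eigenfunction on the basin.*

### 2.2 Function Spaces

Hölder exponents in the proofs are always chosen non-integer. We write $[u]_r$ for the Hölder seminorm of $\nabla^{\lfloor r\rfloor}u$ of order $r-\lfloor r\rfloor$. The $C^r$ norm adds to it the suprema of the derivatives of order at most $\lfloor r\rfloor$. We use three standard facts; see [10] for background.

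- **(F1)** If $u\in L^2_{\rm loc}$ and its differences of some order $k>\sigma$ satisfy $\|\Delta_y^ku\|_{L^2}=O(|y|^\sigma)$ locally, then $u\in H^s_{\rm loc}$ for $s<\sigma$.
- **(F2)** If $0\le s<\sigma$ and $\sigma>1$, then $C^\sigma\subset H^s_{\rm loc}$, and $C^\sigma$ diffeomorphisms act boundedly on $H^s_{\rm loc}$.
- **(F3)** If $u\in H^s(\mathbb R^2)$ and $0<\varrho<s-\frac12$, then $u$ is $C^\varrho$ on almost every horizontal and vertical line.

## 3 Gaussian Process Framework

### 3.1 Random Vector Fields

Fix $d\ge2$ and a real number $m>1$. Throughout Sections 3 and 4,
$$
f=\bar f+\xi ,
$$
where $\bar f\in C^\infty(\mathbb R^d,\mathbb R^d)$ is deterministic. The components of $\xi$ are independent centered stationary Gaussian fields with spectral density
$$
\widehat K(\omega)\asymp(1+|\omega|)^{-2m-d}.
$$
This includes the Matérn kernel of smoothness $m$. The samples lie in $C^r_{\rm loc}$ for $r<m$, but not in $H^m$ on any ball [11]. The RKHS $\mathcal H$ of $\xi$ is $H^{m+d/2}(\mathbb R^d,\mathbb R^d)$ with an equivalent norm. If $L$ is integration against a finite vector measure, the standard deviation of $L(\xi)$ is
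$$
\operatorname{sd}L(\xi)=\sup_{0\neq\psi\in\mathcal H}|L(\psi)|/\|\psi\|_{\mathcal H}. \tag{3}
$$

Write $\xi=\sum_{j\ge0}\xi_j$, where $\xi_0$ carries the frequencies $|\omega|<1$ and $\xi_j$ carries $2^{j-1}\le|\omega|<2^j$. The blocks are smooth and independent. Let $\mathcal F_j$ be generated by $\xi_0,\dots,\xi_j$. Constants $C,c>0$ may be random, but do not depend on the running scale.

**Lemma 1.** *(a) Almost surely, $\|\xi_j\|_{C^l(B)}\le C2^{j(l-r)}$ for every ball $B$, integer $l\geq 0$ and $r<m$.*

*(b) For a finite vector measure $\mu$ and a multi-index $\alpha$,*
$$
\operatorname{Var}\int\partial^\alpha\xi_j\cdot d\mu\le C\,2^{2j(|\alpha|-m)}\,|\mu|(\mathbb R^d)\,\sup_y|\mu|(B(y,2^{-j})).
$$

*Proof.* Gaussian moments give $\mathbb E\|\xi_j\|^p_{W^l_p(B)}\le C2^{jp(l-m)}$. Part (a) follows from Borel–Cantelli and the Gagliardo–Nirenberg inequality with large $p$. The variance in (b) is at most
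$$
C2^{j(2|\alpha|-2m-d)}\int|\hat\mu|^2e^{-|2^{-j}\omega|^2}d\omega\le C2^{2j(|\alpha|-m)}\iint e^{-|2^j(x-y)|^2/4}\,d|\mu|(x)\,d|\mu|(y).
$$
Split the inner integral over cubes of side $2^{-j}$. ∎

**Lemma 2.** *Almost surely, the eigenvalues at each equilibrium are linearly independent over $\mathbb Q$. In particular, every equilibrium is hyperbolic and nonresonant.*

*Proof.* The matrices with rationally dependent eigenvalues form a null set $\mathcal N$. Fix a ball $B$. Every affine field on $B$ is the restriction of an element of $\mathcal H$. Hence on $B$ we can write $f(x)=v+Ax+g(x)$, where $g\in C^1$ and $(v,A)$ is a nondegenerate Gaussian vector independent of $g$.

Given $g$, the set $\{(x,A):A+Dg(x)\in\mathcal N\}$ is null by Fubini's theorem. The exceptional pairs $(v,A)$ form its image under the $C^1$ map $(x,A)\mapsto(-Ax-g(x),A)$, which is also null. ∎

### 3.2 Smoothness of the Flow

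Each argument below involves only trajectories in a bounded set. We therefore multiply $f$ by a cutoff $\zeta\in C_c^\infty$ equal to one on a large ball, and use countably many such cutoffs. Put $f_j=\zeta(\bar f+\xi_0+\dots+\xi_j)$, with flow $S^j_t$.

By Lemma 1(a), $f_j\to f$ in $C^r$ for $r<m$, and $\|\nabla^lf_j\|_\infty\le C2^{j(l-1)}$ for $l\ge1$. The variational equations then give, on bounded time intervals, $S^j_t\to S_t$ in $C^1$ and
$$
\|\nabla^lS_t^j\|_\infty\le C2^{j(l-1)},\qquad l\ge1. \tag{4}
$$

**Proposition 1.** *Almost surely, for all $T>0$, $1<r<m$ and $l\ge0$,*
$$
|\nabla^l(S^j_t-S_t^{j-1})(x)|\le C2^{j(l-r)}(1+2^j|f(x)|)^{-1/2},\qquad |t|\le T. \tag{5}
$$
*Consequently, for $0\le\gamma\le\frac12$, uniformly over open convex sets $B$ and $|t|\le T$,*
$$
\|S_t-\mathrm{id}\|_{C^{r+\gamma}(B)}\le C\big(\inf_B|f|\big)^{-\gamma}. \tag{6}
$$

*Proof.*

**Step 1: The case $l=0$.** Set $X_j(t,x)=\int_0^t(\zeta\xi_j)(S^{j-1}_{t'}x)\,dt'$. The $f_j$ have a common Lipschitz constant $L$, so Gronwall's inequality gives
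$$
\sup_{|t|\le T}|S_t^jx-S_t^{j-1}x|\le e^{LT}\sup_{|t|\le T}|X_j(t,x)|.
$$

The trajectory $S^{j-1}_tx$ has speed at least $e^{-LT}|f_{j-1}(x)|$. Over a time $1/(4L)$ its velocity changes by less than half its length. It therefore spends time at most $C(1+2^j|f_{j-1}(x)|)^{-1}$ in any ball of radius $2^{-j}$. Here $f_{j-1}$ can be replaced by $f$, because $2^j\|f-f_{j-1}\|_\infty\le C$.

Given $\mathcal F_{j-1}$, the vector $X_j(t,x)$ is centered Gaussian. By Lemma 1(b), its standard deviation is at most $C2^{-jm}(1+2^j|f(x)|)^{-1/2}$. It exceeds $j$ standard deviations with probability at most $Ce^{-cj^2}$, with deterministic constants. Apply Borel–Cantelli on nets of mesh $2^{-j(m+1)}$ in $[-T,T]\times\operatorname{supp}\zeta$. Since the $X_j$ are uniformly Lipschitz, this proves (5) for $l=0$.

**Step 2: Derivatives.** The weight in (5) varies by a bounded factor on a ball of radius $2^{-j}$. Rescale such a ball to unit size. The difference of the flows is bounded there by the right side $A$ of (5) for $l=0$. By (4), it is also bounded in every $C^n$. Interpolation bounds its derivatives of order $l$ by $CA^{1-l/n}$. Since $A\ge c2^{-j(m+1)}$, taking $n$ large gives (5), with an arbitrarily small decrease of $r$.

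Finally, let $\sigma=r+\gamma$ and $v=\inf_B|f|$. The right side of (5) is at most $Cv^{-\gamma}2^{j(l-\sigma)}$, which is summable for $l\le\lfloor\sigma\rfloor$. For the Hölder quotient at $x,y$, use $l=\lfloor\sigma\rfloor+1$ when $2^j|x-y|\le1$ and $l=\lfloor\sigma\rfloor$ otherwise. Summing over $j$ gives (6). ∎

## 4 Regularity Estimates

### 4.1 Sinks

**Theorem 2 (Gain of Half a Derivative).** *Almost surely, at every sink and for every eigenvalue with $\nu<m$, the principal eigenfunction $\phi$ of Theorem 1 lies in $H^s_{\rm loc}$ on the basin for all $s<m+\frac12$.*

*Proof.* Theorem 1 applies by Lemma 2. Put the sink at the origin and write $S=S_1$ and $a=|\operatorname{Re}\lambda|$. Fix $r\in(\nu,m)$ and $\gamma\in(0,\frac12)$, and let $\sigma=r+\gamma$ and $k=\lfloor\sigma\rfloor$. Since $a<ra_1$, there is $\vartheta\in(e^{-a_1},1)$ with
$$
e^a\vartheta^r\le e^{a+\gamma a_1}\vartheta^\sigma<1. \tag{7}
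$$
Use a Euclidean norm in which $\|DS(0)\|<\vartheta$, and define
$$
\operatorname{osc}(u;x,\rho)=\min_{\deg P\le k}\ \sup_{B(x,\rho)}|u-P|.
$$
Fix a compact subset $\mathcal M$ of the basin. Below, $x\ne0$ lies in its forward orbit and $\rho$ is small.

**Step 1: The time-one map.** On compact subsets of the basin, $|f(x)|\ge c|x|$. Apply (6) with exponent $\gamma$ if $\rho\le|x|/2$, and with exponent $0$ otherwise. Taylor's theorem gives
$$
\operatorname{osc}(S;x,\rho)\le C\rho^\sigma|x|^{-\gamma}. \tag{8}
$$

**Step 2: One step along the orbit.** Suppose that $S(B(x,\rho))\subset B(Sx,\rho')$ with $\rho'\asymp\rho$. We claim that
$$
\operatorname{osc}(\phi;x,\rho)\le e^a\operatorname{osc}(\phi;Sx,\rho')+C\rho^\sigma|x|^{-\gamma}. \tag{9}
$$

Let $P$ be a best polynomial for $\phi$ on $B(Sx,\rho')$, and $Q$ a best polynomial for $S$ on $B(x,\rho)$. Both are within $C\rho^r$ of the corresponding Taylor polynomials of degree $\lfloor r\rfloor$. Their derivatives of order $l$ are therefore $O(\rho^{\min(0,r-l)})$ on fixed multiples of these balls. In particular $\nabla P$ is bounded, and
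$$
|\phi\circ S-P\circ Q|\le\operatorname{osc}(\phi;Sx,\rho')+C\operatorname{osc}(S;x,\rho).
$$
Since $\phi=e^{-\lambda}\phi\circ S$, it remains to show that the terms of degree above $k$ in $P\circ Q$, expanded about $x$, are $O(\rho^\sigma)$.

If $k=1$, there are none. If $k\ge2$, then $r>\frac32$. A term containing $\nabla^nP$ and $\nabla^{l_1}Q,\dots,\nabla^{l_n}Q$ has size $O(\rho^\beta)$, where
$$
\beta=\min(0,r-n)+\sum_i\min(l_i,r).
$$
Its degree $\sum l_i$ exceeds $k$ only if $n\ge2$ and some $l_i\ge2$. If $n>r$, then $\beta\ge r-1+\min(2,r)>r+\frac12$. If $n<r$, then either all $l_i<r$ and $\beta\ge k+1$, or some $l_i>r$ and $\beta\ge r+1$. In every case $\beta>\sigma$, which proves (9).

**Step 3: Summation.** After a fixed number of steps, $S^n\mathcal M$ lies well inside a ball on which $\|DS\|\le\vartheta$. We can thus iterate (9) with radii $\rho_n\le C\vartheta^n\rho$. The remainder after $n$ steps is at most $Ce^{an}\rho_n^r$, which tends to zero by (7). Hence
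$$
\operatorname{osc}(\phi;x,\rho)\le C\rho^\sigma\sum_{n\ge0}e^{an}\vartheta^{n\sigma}|S^nx|^{-\gamma}.
$$

Let $\phi_1$ be the principal eigenfunction for an eigenvalue with real part $-a_1$. It is locally Lipschitz, so $|S^nx|\ge c|\phi_1(S^nx)|=ce^{-a_1n}|\phi_1(x)|$. By (7),
$$
\operatorname{osc}(\phi;x,\rho)\le C\rho^\sigma|\phi_1(x)|^{-\gamma},\qquad x\in\mathcal M.
$$
The gradient of $\phi_1$ is nonzero near the sink, and hence everywhere on the basin by the eigenfunction identity. Since $2\gamma<1$, it follows that $|\phi_1|^{-\gamma}\in L^2(\mathcal M)$.

Differences of order $k+1$ annihilate polynomials of degree $k$, so $\|\Delta_y^{k+1}\phi\|_{L^2(\mathcal M)}\le C|y|^\sigma$. Apply (F1), and let $r\uparrow m$ and $\gamma\uparrow\frac12$. ∎

### 4.2 Sharpness

**Theorem 3 (No Further Gain).** *Almost surely, for every connected open set $U$ and every $\lambda\in\mathbb C$, each eigenfunction on $U$ that lies in $H^{m+1/2}_{\rm loc}(U)$ is constant.*

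We show that the fine-scale increments of the flow point in every direction, while the gradient of such an eigenfunction would be asymptotically orthogonal to them. The second part is an elementary form of the paracomposition formula [12].

*Proof.* Put $\bar m=m+\frac12$ and $\alpha=\frac12\min(1,m-1)$. Fix $r<m$, $\beta<1$ and an integer $k$ with
$$
\beta(r+\tfrac12+\alpha)\ge\bar m+\tfrac\alpha2,\qquad k(1-\beta)>\bar m .
$$
For each $n$, let $j=\lfloor\beta n\rfloor$ and $\delta_t=S_t-S_t^j$. On compact sets where $f\ne0$, (5) gives
$$
2^{-j\alpha}|\delta_t|\le C2^{-n(\bar m+\alpha/2)},\qquad|\delta_t|\le C2^{-n}. \tag{10}
$$

Fix a coordinate vector $e$ and a rational $T>0$. Let $\Delta$ be the $k$th forward difference with step $2^{-n}e$, and set $Y_n=2^{n\bar m}\Delta\delta_T$. We will twice use the weights
$$
\Gamma_{n,i}=2^{(n-i)\bar m}\min\{1,2^{k(\max(i,j)-n)}\},
$$
which satisfy
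$$
\sum_{i\le j}\Gamma_{n,i}\le C2^{-cn},\qquad \Gamma_{n,i}\le2^{-c|n-i|}\quad(i>j). \tag{11}
$$

Let $\Psi(t,u)=S_t(x+ue)$. Call $x$ *admissible* if, for $0\le t\le T$, the following hold:

- $S_tx$ lies in the interior of $\{\zeta=1\}$;
- $\|DS_{T-t}(S_tx)-I\|<\frac12$;
- $\|D\Psi(t,0)-D\Psi(0,0)\|$ is less than half the least singular value of $D\Psi(0,0)=[f(x),e]$.

Since $d\ge2$, every point with $f(x)\ne0$ has a neighborhood of admissible points for a suitable cutoff, some $e$, and any sufficiently small $T$.

**Step 1: Gaussian approximation.** Fix $x$ and work on the event that it is admissible. Near $x$,
$$
\dot\delta_t=Df_j(S^j_t)\delta_t+(f-f_j)(S_t^j)+O(|\delta_t|^{1+\alpha}+2^{-j\alpha}|\delta_t|).
$$
Put $A_j(t,y)=DS^j_{T-t}(S_t^jy)$. Duhamel's formula and (10) give $Y_n(x)=Z_n+o(1)$, where
$$
Z_n=L_n\Big(\sum_{i>j}\xi_i\Big),\qquad L_n(\psi)=2^{n\bar m}\Delta\Big[\int_0^TA_j(t,\cdot)\,(\zeta\psi)(S^j_t\,\cdot)\,dt\Big](x).
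$$
The operator $L_n$ is $\mathcal F_j$-measurable. Thus $Z_n$ is centered Gaussian given $\mathcal F_j$.

**Step 2: Bounds on the covariance.** Freeze $L_n$, let $v$ be a unit vector, and let $\xi'$ be an independent copy of $\xi$. The relevant trajectories spend time $O(2^{-i})$ in balls of radius $2^{-i}$. Lemma 1(b) therefore gives
$$
\operatorname{sd}\big(v\cdot L_n(\xi_i')\big)\le C\Gamma_{n,i}.
$$
For $i\ge n$ this follows term by term. For $i<n$, write $\Delta$ as $2^{-nk}$ times an average of $\partial_e^k$. By (4), the derivatives of $\xi_i'$ of order $l$ then have coefficients $O(2^{j(k-l)})$, which gives the bound.

By (11), the conditional variance of $v\cdot Z_n$ is bounded. It also differs from the variance of $v\cdot L_n(\xi')$ by $o(1)$, uniformly in $v$.

For large $n$, admissibility makes $(t,u)\mapsto S^j_t(x+ue)$ uniformly bi-Lipschitz on $[0,T]\times[0,k2^{-n}]$, and gives $v\cdot A_jv\ge\frac12$. Let $\psi$ be $v$ times a sum of $\asymp2^n$ disjoint nonnegative bumps of height one and radius $c2^{-n}$, centered on the curve $S^j_tx$. For small $c$, these bumps miss the other $k$ trajectories in $L_n$. Hence $|v\cdot L_n(\psi)|\ge c2^{n\bar m}$.

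Interpolation between integer orders gives $\|\psi\|_{\mathcal H}^2\le C2^n2^{2nm}=C2^{2n\bar m}$. By (3), the conditional covariance of $Z_n$ lies between $cI$ and $CI$ for all large $n$.

**Step 3: The increments accumulate everywhere.** For any events $\mathcal A_n$ determined by $\xi$, Lévy's upward theorem applied to $\bigcup_{n\ge N}\mathcal A_n$ gives
$$
\limsup_n\mathbb P(\mathcal A_n\mid\mathcal F_{j(n)})\le\mathbf 1_{\{\mathcal A_n\text{ infinitely often}\}}\quad\text{almost surely}.
$$
Take $\mathcal A_n=\{Z_n\in O\}$ for rational balls $O$. By Step 2, almost surely on the event that $x$ is admissible, $Y_n(x)$ accumulates at every point of $\mathbb R^d$. By Fubini's theorem, almost surely this holds for almost every admissible $x$, simultaneously for all $e$ and rational $T$. The rest of the proof is deterministic.

**Step 4: Orthogonality.** Let $\phi\in H^{\bar m}_{\rm loc}(U)$ be an eigenfunction. Choose a small ball $B$ of admissible points and a small $T$, so that the trajectories from $2\overline B$ stay in $U\cap\{f\neq0\}$ up to time $T$. After a cutoff away from these trajectories, $\phi\in H^{\bar m}(\mathbb R^d)$. Its Littlewood–Paley pieces satisfy $\|\nabla^l\phi_{(i)}\|_{L^2}\le c_i2^{i(l-\bar m)}$ for $l\le k$, with $(c_i)\in\ell^2$. The chain rule and (4) give
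$$
2^{n\bar m}\big(\|\Delta\phi\|_{L^2(B)}+\|\Delta(\phi\circ S_T^j)\|_{L^2(B)}\big)\le C\sum_ic_i\Gamma_{n,i}. \tag{12}
$$
By (11), the right side is square summable in $n$.

On $2B$ we have
$$
e^{\lambda T}\phi-\phi\circ S_T^j=\Big(\int_0^1\nabla\phi(S_T^j+t\delta_T)\,dt\Big)\cdot\delta_T. \tag{13}
$$
For $0\le i\le k$, the maps $F(x)=(S^j_T+t\delta_T)(x+i2^{-n}e)$ converge to $S_T$ in $C^1$ and satisfy $|F-S_T|\le C2^{-n}$. The operator $u\mapsto u\circ F-u\circ S_T$ therefore has norm $O(1)$ from $L^2$ to $L^2(B)$, and $O(2^{-n})$ from $H^1$ to $L^2(B)$. Since $\nabla\phi\in H^{1/2}$, interpolation gives
$$
\|\nabla\phi\circ F-\nabla\phi\circ S_T\|_{L^2(B)}\le C2^{-n/2}\le C2^{-j\alpha}.
$$
Apply $2^{n\bar m}\Delta$ to (13), and use this bound with (10) and (12). We obtain
$$
\sum_n\|(\nabla\phi\circ S_T)\cdot Y_n\|^2_{L^2(B)}<\infty.
$$

Thus $\nabla\phi(S_Tx)\cdot Y_n(x)\to0$ for almost every $x\in B$. Step 3 forces $\nabla\phi\circ S_T=0$, and hence $\nabla\phi=0$, on $B$. It follows that $\nabla\phi$ vanishes on $U\cap\{f\ne0\}$. This set is dense in $U$, because almost surely $f$ has no rational zero. ∎

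### 4.3 Planar Saddles

At a saddle, principal eigenfunctions of finite smoothness are not unique. We determine the best regularity available among all of them.

**Theorem 4 (Threshold at a Saddle).** *Let $d=2$. Almost surely, the following holds at every saddle and for each of its eigenvalues $\lambda$, with $s_*$ given by (1).*

1. *For each $s<s_*$, some principal eigenfunction for $\lambda$ lies in $H^s$ near the saddle.*
2. *For $s>s_*$, no principal eigenfunction for $\lambda$ lies in $H^s$ on any neighborhood of the saddle.*

*Proof.* Let the eigenvalues be $a>0>-b$, and put
$$
p=\frac{ma-\lambda}{a+b},\qquad\tilde p=\frac{mb+\lambda}{a+b}.
$$
Then $s_*=\frac12+\max(p,\tilde p)$ and $1<\max(p,\tilde p)<m$. Reversing time preserves the class of random fields and exchanges $p$ and $\tilde p$. We take $r<m$ close to $m$, and write $\sigma=r+\frac12$ and $\varepsilon_n=2^{-n(r-1)}$.

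**Step 1: Rescaling.** By Lemma 2 there are no resonances. The finite-order Poincaré normal form gives a polynomial chart $\Theta$ of degree less than $m$, with $\Theta(0)=x_e$, in which the field is
$$
(D\Theta)^{-1}f\circ\Theta=\Lambda x+R(x),\qquad\Lambda=\operatorname{diag}(a,-b), \tag{14}
$$
and all derivatives of $R$ of order less than $m$ vanish at $0$. We work in this chart.

The field $R^{[n]}=2^nR(2^{-n}\cdot)$ is $O(\varepsilon_n)$ in $C^r$ on bounded sets. Let $S_t^{[n]}$ be the flow of $\Lambda x+R^{[n]}$, and put $z(t,x)=S_t^{[n]}x-e^{t\Lambda}x$. We claim that, on any compact annulus $A$ about $0$,
$$
\|z\|_{C^\sigma([-T,T]\times A)}\le C\varepsilon_n. \tag{15}
$$

By Duhamel's formula, $z$ and $\partial_tz$ are $O(\varepsilon_n)$ in $C^r$, jointly in $(t,x)$. By (6), the unscaled flow has $C^\sigma$ norm $O(2^{n/2})$ where $|x|\asymp2^{-n}$. This remains true in the chart, because its derivatives of order below $r$ are bounded and the others enter the chain rule linearly. Rescaling gives $[z(t,\cdot)]_\sigma\le C2^{n(1-\sigma)}2^{n/2}=C\varepsilon_n$. Finally, the Hölder continuity in $t$ of the top $x$-derivatives follows by interpolating $z(t,\cdot)-z(t',\cdot)$ between $C^{\sigma-1}$ and $C^\sigma$. This proves (15).

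**Step 2: Recursions on transversals.** Write $\phi=\ell+h$, where $\ell=x_1$ if $\lambda=a$ and $\ell=x_2$ if $\lambda=-b$. For $y\in I=[-2,2]$, define
$$
u_n(y)=2^nh(2^{-n}(1,y)),\qquad v_n(y)=2^nh(2^{-n}(y,1)).
$$
The two opposite transversals are treated identically. Following trajectories from level $n+1$ to level $n$, forward in time for $u$ and backward for $v$, gives
$$
u_{n+1}=M_n\,u_n\circ H_n+g_n,\qquad v_{n+1}=\tilde M_n\,v_n\circ\tilde H_n+\tilde g_n. \tag{16}
$$
Here $H_n$ is the transition map, $M_n=2e^{-\lambda\tau_n}$ with $\tau_n$ the transit time, and $g_n=M_n\ell(1,H_n)-\ell(1,y)$. The coefficients for $v$ are defined in the same way.

By (15) and the implicit function theorem, all six coefficients are within $O(\varepsilon_n)$ in $C^\sigma(I)$ of their values for the linear field. These values are $(M,\kappa y,0)$ and $(\tilde M,\tilde\kappa y,0)$, where
$$
M=2^{1-\lambda/a},\quad\kappa=2^{-(a+b)/a},\qquad\tilde M=2^{1+\lambda/b},\quad\tilde\kappa=2^{-(a+b)/b}.
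$$
They satisfy
$$
M\kappa^p=\tilde M\tilde\kappa^{\tilde p}=2^{1-m}. \tag{17}
$$

For large $n$ the $H_n$ are contractions of $I$, so there are points $y_n$ with $H_n(y_{n+1})=y_n$. Given $\varrho\le\sigma$, let $J_n=(u_n^{(q)}(y_n))_{0\le q<\varrho}$. Differentiate (16). Every term containing a derivative of $M_n$, or a derivative of $H_n$ of order at least two, has an $O(\varepsilon_n)$ coefficient. Since $\|u_n\|_{C^\varrho}\le C(|J_n|+[u_n]_\varrho)$, we find
$$
\begin{aligned}
J_{n+1}&=\big(\operatorname{diag}(M\kappa^q)+O(\varepsilon_n)\big)J_n+O(\varepsilon_n),\\
[u_{n+1}]_\varrho&\le(M\kappa^\varrho+C\varepsilon_n)[u_n]_\varrho+C\varepsilon_n(1+|J_n|).
\end{aligned} \tag{18}
$$
The first line is an affine recursion whose coefficients do not depend on $u$. The same relations hold for $v_n$, with tildes.

**Step 3: Construction for $s<s_*$.** After reversing time if necessary, $\tilde p\ge p$, and so $\tilde p>1$. We may assume $0\le s<\sigma$. Take $\varrho=\sigma$, and choose $r$ so that no $M\kappa^q$ equals $2^{1-r}$.

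For large $n_0$, the first line of (18) has a solution $J_n=O(\varepsilon_n)$, $n\ge n_0$. To obtain it, sum forward from $n_0$ in the coordinates with $M\kappa^q<2^{1-r}$, and backward from infinity in the others. The resulting map is a contraction for the norm $\sup_n|J_n|/\varepsilon_n$.

Let $u_{n_0}$ be the polynomial with jet $J_{n_0}$. Since $M\kappa^\sigma<2^{1-r}$, (18) yields $\|u_n\|_{C^\sigma}\le C\varepsilon_n$. Do the same on the opposite transversal. Every point near $0$ outside the local stable manifold flows onto one of these two transversals, and this defines $\phi$ at such points.

We next control $v_n$ across the stable manifold. Take $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $\mathcal L_nv=(\chi v/\tilde M_n)\circ\tilde H_n^{-1}$, extended by zero. By (16),
$$
v_n=\mathcal L_nv_{n+1}+V_n,\qquad V_n=(1-\chi\circ\tilde H_n^{-1})v_n-\mathcal L_n\tilde g_n.
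$$
The first part of $V_n$ is supported in $|y|\ge\tilde\kappa/2$. From there, trajectories reach a vertical transversal of level $n-2$ in bounded time. Thus (15) and the bound on $u_{n-2}$ give $\|V_n\|_{C^\sigma}\le C\varepsilon_n$. Off the stable manifold,
$$
v_n=\sum_{i\ge0}\mathcal L_n\cdots\mathcal L_{n+i-1}V_{n+i}. \tag{19}
$$

For large $n$ we have $\tilde H_n(I)\subset[-1,1]$. Hence the term with index $i\ge1$ equals $(\chi\,\omega_iV_{n+i})\circ\Psi_i^{-1}$. Here $\Psi_i=\tilde H_n\circ\dots\circ\tilde H_{n+i-1}$, and $\omega_i$ is the product of the factors $1/\tilde M_{n+l}$, $0\le l<i$, along the orbit.

The partial compositions are bounded in $C^\sigma$, by induction from $\tilde H_l=\tilde\kappa y+O(\varepsilon_l)$. Therefore $\log(\tilde M^i\omega_i)$ and $\log(\tilde\kappa^{-i}\Psi_i')$ are sums of terms of size $O(\varepsilon_{n+l})$, in $C^\sigma$ and $C^{\sigma-1}$ respectively, and are uniformly bounded. So the $i$th term of (19) is obtained from a compactly supported function of $C^\sigma$ norm $O(\tilde M^{-i}\varepsilon_{n+i})$ by a translation and a compression by $\tilde\kappa^i$. By (17), its $H^s$ norm is at most
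$$
C\tilde M^{-i}\tilde\kappa^{-i(s-1/2)}\varepsilon_{n+i}=C\varepsilon_n\big(2^{m-r}\tilde\kappa^{\,\tilde p+1/2-s}\big)^i .
$$
Its $C^1$ norm is at most $C\varepsilon_n(2^{m-r}\tilde\kappa^{\tilde p-1})^i$. Both bounds are summable when $r$ is close to $m$. Thus $v_n$ extends across the stable manifold, is $O(\varepsilon_n)$ in $H^s\cap C^1$, and still satisfies (16).

The flow boxes over the four rescaled transversals cover $\{\frac14\le|x|_\infty\le1\}$, and by (15) they are uniformly $C^\sigma$ charts. In these charts, $2^nh(2^{-n}\cdot)$ equals $e^{\lambda t}u_n(y)$ or $e^{\lambda t}v_n(y)$, up to $O(\varepsilon_n)$ in $C^\sigma$. By (F2), it is $O(\varepsilon_n)$ in $H^s\cap C^1$.

Under a dyadic partition of unity, the $n$th piece of $h$ therefore has $H^s$ norm $O(2^{n(s-2)}\varepsilon_n)$ and $C^1$ norm $O(\varepsilon_n)$. Both are summable. Hence $h\in H^s\cap C^1$ with $h(0)=0$ and $\nabla h(0)=0$, which proves part 1.

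**Step 4: A smoother eigenfunction forces a cancellation.** For part 2, reverse time if necessary so that $\lambda=a$. Suppose that $\phi=x_1+h$ lies in $H^s$ with $s>s_*$. We may take $\phi$ real. Fix
$$
\max(p,\tilde p)<\varrho<\min(m,s-\tfrac12).
$$
By (F3) and transport from a nearby line, $u_n,v_n\in C^\varrho(I)$ for large $n$. Also $u_n,v_n\to0$ in $C^1$, because $h\in C^1$ and $\nabla h(0)=0$.

The multipliers in (18) are now $\kappa^q$ and $\tilde\kappa^{q-1}$. Those that are at least one have $q\le1$, and the corresponding coordinates tend to zero. It follows that the jets are bounded, and so satisfy diagonal recursions with forcing $O(\varepsilon_n)$. Sum backward in the coordinates with multiplier at least one, and forward in the others. Together with (17), this gives
$$
\|u_n\|_{C^1}+\|v_n\|_{C^1}+\varepsilon_n\le C2^{-\eta n},\qquad[u_n]_\varrho+[v_n]_\varrho\le C\varepsilon_n, \tag{20}
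$$
where $\eta>0$ does not depend on $r$ near $m$.

The linear trajectory from $(y,1)$, $0<y<1$, reaches $(1,y^{b/a})$ at time $\tau(y)=a^{-1}\log(1/y)$. Let $R_1$ be the first component of $R$, and define
$$
F_n(y)=2^n\int_0^{\tau(y)}e^{-at}R_1\big(2^{-n}(ye^{at},e^{-bt})\big)\,dt. \tag{21}
$$
Take $y\asymp y_*:=2^{-\beta n}$, with $\beta>0$ small and rational. By Gronwall's inequality, the true rescaled trajectory and its exit time differ from the linear ones by $O(\varepsilon_ny^{-C_0})$, where $C_0$ depends only on $a,b$. Integrate $\dot h-ah=-R_1$ along the true trajectory. Then use (20) to replace it by the linear one. The result is
$$
F_n(y)=v_n(y)-y\,u_n(y^{b/a})+O(\varepsilon_n2^{-\eta n}y^{-C_0}).
$$

Let $\mathsf TF(y)=F(y/2)$, and define
$$
\Pi=\prod_{0\le q<m}(\mathsf T-2^{-q})(\mathsf T-2^{-1-qb/a}).
$$
This operator annihilates the contributions of the Taylor polynomials of $u_n$ and $v_n$ at zero. Hence
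$$
|\Pi F_n(y)|\le C\varepsilon_n\big(y^\varrho+y^{1+\varrho b/a}+2^{-\eta n}y^{-C_0}\big).
$$
Both $\varrho$ and $1+\varrho b/a$ exceed $\tilde p=1+pb/a$. Set $\Xi_n=2^{-n(m-1)}y_*^{\tilde p}$ and
$$
W_n=\Xi_n^{-1}\big(\Pi F_n(2^{-i}y_*)\big)_{i=1}^N\in\mathbb R^N.
$$
Choose first $\beta$ small and then $r$ close to $m$. We obtain a rational $c_0>0$ such that
$$
|W_n|=O(2^{-c_0n})\quad\text{for every fixed }N. \tag{22}
$$

**Step 5: The cancellation has probability zero.** The parameters $\pi=(\Theta,a,b)$ are random, so we exclude (22) uniformly in them. Fix rational $\beta\in(0,1)$ and $c_0>0$. Let $\pi$ range over a compact box $\mathcal K$, of dimension $D$, on which $a,b>0$ and $D\Theta(0)$ is invertible. For every $\pi\in\mathcal K$, define $R$ by (14) and define $W_n(\pi)$ as above. For fixed $\pi$, this is a Gaussian vector.

We claim that its covariance is at least $cI$, with $c$ deterministic and independent of $\pi$ and of large $n$. The curve in (21) with $y=2^{-i}y_*$ crosses the diagonal at distance $\asymp\rho:=2^{-n}y_*^{b/(a+b)}$ from the origin. At that point $e^{-at}\asymp y_*^{a/(a+b)}$ and the speed is $\asymp\rho$. A ball of radius $c\rho$ about the crossing misses the other curves, since consecutive curves are level sets of $x_1^bx_2^a$ whose values have ratio $2^b$.

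Take a nonnegative bump of height one on this ball, multiply it by $(1,0)$, and push it forward by $\Theta$. The resulting field $\psi_i$ satisfies $\|\psi_i\|_{\mathcal H}\le C\rho^{-m}$. Adding $\psi_i$ to $f$ changes $F_n(2^{-i}y_*)$ by at least $c2^ny_*^{a/(a+b)}$ and leaves the other values unchanged. Moreover,
$$
2^ny_*^{a/(a+b)}\rho^m=\Xi_n.
$$
Apply (3) to a linear combination of these finitely many values, testing with the $\psi_i$ for its largest coefficient. Their covariance is at least $c\,\Xi_n^2I$. Since $\Pi$ is monic in $\mathsf T$, the map from these values to $\Xi_nW_n$ has a bounded right inverse. This proves the claim.

The density of $W_n(\pi)$ is therefore bounded, and
$$
\mathbb P\big(|W_n(\pi)|\le2^{-c_0n/2}\big)\le C_N2^{-c_0nN/2}.
$$
Since $f\in C^1$, the map $\pi\mapsto W_n(\pi)$ has Lipschitz constant at most $C2^{Ln}$. The exponent $L$ is deterministic and independent of $N$. Take a net in $\mathcal K$ of mesh $2^{-(L+c_0)n}$, and choose $N>2D(L+c_0)/c_0$. By Borel–Cantelli, almost surely
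$$
\inf_{\pi\in\mathcal K}|W_n(\pi)|\ge\tfrac12\,2^{-c_0n/2}\quad\text{for all large }n.
$$
Countably many choices of $\mathcal K$, $\beta$ and $c_0$ cover all cases. This contradicts (22) and proves part 2. ∎

### 4.4 Consequences for Kernel Collocation

Let $\Omega\ni x_e$ be a bounded Lipschitz domain. Let $z_1,z_2,\dots$ be a dense sequence of distinct points of $\Omega$ that are not equilibria. Choose a kernel whose RKHS on $\Omega$ is $H^\tau(\Omega)$, with $\tau>1+d/2$. The unregularized method of [2] returns the function $h_N^*$ of least norm that satisfies the point conditions in (2) and satisfies the equation at $z_1,\dots,z_N$.

**Corollary 1.** *The following statements hold almost surely.*

1. *At any equilibrium, $\|h_N^*\|_{H^\tau}\to\infty$ if $\tau\ge m+\frac12$.*
2. *At a sink, suppose that $\overline\Omega$ is forward invariant and contained in the basin. If $\nu+d/2<\tau<m+\frac12$, then $h_N^*$ converges in $H^\tau(\Omega)$ to the nonlinear part of the eigenfunction of Theorem 1.*
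3. *At a planar saddle, $\|h_N^*\|_{H^\tau}\to\infty$ if $\tau>s_*$. If $2<\tau<s_*$ and $\Omega$ is small enough, then $h_N^*$ converges in $H^\tau(\Omega)$ to a solution of (2).*

*Proof.* The feasible sets are nested closed affine spaces. In the RKHS norm, therefore,
$$
\|h_{N'}^*-h_N^*\|^2=\|h_{N'}^*\|^2-\|h_N^*\|^2,\qquad N'\ge N.
$$
Either the norms diverge, or $h_N^*$ converges in $H^\tau\subset C^1$ to a solution of (2). The second case occurs exactly when (2) has a solution in $H^\tau(\Omega)$. Now apply Theorems 2–4. In part 2 the limit is $C^r$ for some $r>\nu$, so Theorem 1 identifies it. ∎

## 5 Examples

### 5.1 A Sink with No Gain

Use polar coordinates $(\rho,\varphi)$ in the plane, and let
$$
W(\varphi)=2+\sum_{j\ge1}j^{-2}2^{-jm}\cos(2^j\varphi).
$$
This function is positive and of class $C^m$, whether or not $m$ is an integer. Its Fourier coefficients show that it lies in no $H^s$ with $s>m$. The same holds on every arc, because the tails of the series have arbitrarily small periods.

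Choose $0\le\chi\in C_c^\infty(1,2)$ with $\int\chi(t)\,dt/t=1$, and set
$$
f(x)=-\frac{x}{1+\chi(\rho)W(\varphi)},\qquad\phi(x)=x_1\exp\Big(W(\varphi)\int_0^\rho\chi(t)\,\frac{dt}t\Big).
$$
Then $f\in C^m$, the origin is a globally attracting sink, and $f\cdot\nabla\phi=-\phi$.

Near the origin, a $C^1$ eigenfunction for $\lambda=-1$ is homogeneous of degree one and hence linear. So $\phi$ is the only principal eigenfunction with $w=(1,0)^\top$. For $\rho>2$ it equals $x_1e^{W(\varphi)}$, and therefore $\phi\notin H^s(B(0,3))$ for any $s>m$. This contradicts the regularity statements of [2, Theorem 5] and [4, Theorem 2]. It also shows that Theorem 2 fails without randomness.

### 5.2 The Randomly Perturbed Duffing Oscillator

Let $\bar f(x)=(x_2,\,-\frac12x_2+x_1-x_1^3)$, the Duffing field considered in [2]. Add a Matérn field with $m=\frac52$ and small variance. With high probability, the two stable foci and the saddle persist.

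At each focus $\nu=1$, so the principal eigenfunctions lie in $H^s_{\rm loc}$ on the basin exactly when $s<3$. The vector field itself is not in $H^{5/2}_{\rm loc}$.

At the saddle, the eigenvalues are close to $(-1\pm\sqrt{17})/4$. Formula (1) gives $s_*\approx2.43$ for the unstable eigenvalue and $s_*\approx2.07$ for the stable one. With a kernel of order $\tau=2.75$, collocation therefore converges on forward invariant domains with closure in either basin. With the same kernel, its norms diverge on every neighborhood of the saddle.

## 6 Conclusion

For a Gaussian vector field of Matérn type, the principal eigenfunctions of a sink with spectral ratio below $m$ gain half a Sobolev derivative over the field, with the endpoint excluded. At a planar saddle the gain competes with a loss determined by the eigenvalues, and (1) gives the balance. These exponents determine which Sobolev kernels contain the eigenfunction in their native space. We have not treated sinks with $\nu\ge m$, saddles in dimension three or more, or the endpoint $s=s_*$ in Theorem 4.
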